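# Binary perceptron capacity: limits on the gain from correlated patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shinzato and Kabashima predicted that random orthogonal patterns raise the capacity of the zero-margin perceptron with $N$ weights $\pm1$ from $0.833$ to about $0.940$. We ask how close other correlations can bring it to the counting bound $1$. For patterns with unit norm and vanishing entries, whose correlation matrix has largest eigenvalue at most $b$, we prove that the best capacity is below $1$ for every $b$ and equals $1-(1+o(1))/b$ as $b\to\infty$. For at most $N$ patterns with entries $\pm N^{-1/2}$ and the same eigenvalue bound, the best exponential rate of the number of realizable labelings is $1-(1+o(1))\log_2 b/(2b)$ bits per weight. For independent patterns from an arbitrary common distribution, and for all right-rotationally invariant ensembles, the capacity is at most $1-c$ with an absolute, non-explicit $c>0$.

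## 1. Introduction

The number of random labels that a perceptron can store is a basic measure of its power as a classifier [1, 2]. With $N$ binary weights, counting bounds the capacity by one label per weight. For patterns with independent and identically distributed (IID) entries, Krauth and Mézard [3] predicted the value $0.833$. Kim and Roche [4] and Talagrand [5] proved that it is below $1$, and Altschuler and Tikhomirov [6] obtained the bound $0.847$ for Gaussian entries. Ding and Sun [7] and Huang [8] established the prediction subject to numerical conditions, whose verification is reported in [9]. Universality for IID subgaussian entries is shown in [10]. These proofs use the independence of the entries.

Correlations can raise the capacity. Shinzato and Kabashima [11] studied pattern matrices with Haar singular vectors and a prescribed spectrum, and their replica calculation gave about $0.940$ for orthogonal patterns. The coordinate vectors attain capacity $1$, but each of them involves only one weight. Mertens and Engel [12] found that atypical $\pm1$ patterns, including ones derived from Hadamard matrices, can be shattered in larger numbers than typical ones. We know of no bound below $1$ that covers all Hadamard patterns, or independent patterns with arbitrarily dependent components.

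In this paper we prove such bounds and determine, to leading order, how large an eigenvalue dense patterns need in order to approach capacity $1$. The main step makes no assumption on the pattern matrix. It shows that if nearly $2^N$ labelings are realizable, then the patterns, after $o(N)$ directions are projected out and the residuals are normalized, must have entries of order one. Dense patterns can behave in this way only if the weights cancel their dense part, and we compute the entropy cost of that cancellation.

Section 2 defines the problem and states the results. Section 3 proves the structural theorem. Section 4 applies it to three classes of patterns and gives the constructions. Section 5 is a summary, and two technical arguments are placed in the appendices.

## 2. Problem definition

Let $X$ be a real $p\times N$ matrix whose rows $x_\mu$ are the patterns. A weight vector $w\in\{\pm1\}^N$ produces the fields $\Delta_\mu=x_\mu\cdot w$. The realizable labelings form the set
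$$\mathcal Y(X)=\{y\in\{\pm1\}^p:\ \text{some } w \text{ has } y_\mu\Delta_\mu>0 \text{ for all }\mu\}.$$
Uniform random labels are stored with probability $2^{-p}|\mathcal Y(X)|$. Except in Theorem 3 we take $p\le N$, and we define the *deficit*
$$\delta(X)=1-N^{-1}\log_2|\mathcal Y(X)|.$$

All sequences of matrices are indexed by an infinite set of values of $N$. A sequence is

- *dense* if its rows have unit norm and $\max_{\mu,i}|X_{\mu i}|\to0$;
- *binary* if all its entries are $\pm N^{-1/2}$;
- *$b$-bounded* if $\limsup\lambda_{\max}(X^{\rm T}X)\le b$.

Hadamard patterns and Haar orthogonal patterns are dense with $b=1$, the least possible value.

Let $\delta(b)$ be the infimum of $\liminf\delta(X)$ over dense $b$-bounded sequences. Let $\alpha(b)$ be the supremum of $\lim p/N$ over those among them whose storage probability tends to $1$. Define $\delta_\pm(b)$ and $\alpha_\pm(b)$ in the same way for binary sequences. Clearly $\alpha(b)\le1-\delta(b)$ and $\alpha_\pm(b)\le1-\delta_\pm(b)$.

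**Theorem 1.** *There is an absolute $c>0$ such that $1-\alpha(b)\ge\delta(b)\ge c/b$ for all $b\ge1$. As $b\to\infty$, both $1-\alpha(b)$ and $\delta(b)$ equal $(1+o(1))/b$.*

**Theorem 2.** *As $b\to\infty$,*
$$\delta_\pm(b)=(1+o(1))\frac{\log_2b}{2b},\qquad \delta_\pm(b)\le1-\alpha_\pm(b)=O(b^{-1/5}).$$

**Theorem 3.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $p\ge(1-c)N$. Suppose either that the rows of $X$ are IID with any law on $\mathbb R^N$, or that $XO$ has the same law as $X$ for every orthogonal $O$. Then independent uniform labels are stored with probability at most $N^{-1/4}$.*

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Constants $C$ are absolute unless stated otherwise.

## 3. Analysis

### 3.1. Preliminaries

Throughout this section the sequence $X$ is *efficient*, meaning that $\delta(X)\le\delta_N$ with $\delta_N\to0$. We may and do assume $N\delta_N\to\infty$. Efficiency implies $p/N\to1$.

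Choose one weight vector for each labeling in $\mathcal Y(X)$ and call the resulting set $W$. Then $|W|\ge2^{N-N\delta_N}$, and $y(w)=\operatorname{sign}(Xw)$ is injective on $W$. Brackets $\langle\cdot\rangle$ denote the uniform average over $W$. "Most" means all but a vanishing fraction.

We use two standard facts.

**(F1)** Suppose that a function $\Psi$ on a cube of dimension at most $N$ is $L\sqrt N$-Lipschitz in the Euclidean metric, with $L$ fixed. By concentration on the cube [16], it deviates from its mean by $\varepsilon N$ with probability exponentially small in $N$. Hence, if $W'\subseteq W$ has size $2^{N-o(N)}$, any such function of $w$, or of $y(w)$, is within $o(N)$ of its mean over the full cube for most $w\in W'$. An example is $|Bw|^2$ with $\|B\|=O(1)$, whose mean is $\|B\|_F^2$.

**(F2)** Any $n$ affine halfspaces in $\mathbb R^d$ produce at most $\sum_{j\le d}\binom nj$ membership patterns.

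We also need approximate forms of the bounds of Odlyzko [13] and Halász [14], with sharp exponents. They are proved in Appendix A.

**Lemma 1.** *Let $P$ be an orthogonal projection of rank $d$, and let $w$ be uniform on $\{\pm1\}^N$. As $u\to0$, uniformly in $N$ and $P$:*

*(a) $\Pr(|Pw|^2\le ud)\le2^{-(1-o(1))d}$.*

*(b) If also $P_{ii}\le u$ for all $i$, then $\Pr(|Pw|^2\le ud)\le u^{(1-o(1))d/2}$.*

### 3.2. Regression on a few patterns

The size of a typical field cannot be read off from $|x_\mu|$, because the weights in $W$ may cancel a dominant low-rank part of $X$. Regression finds the right scale.

Fix $k$ with $N\delta_N\ll k\ll N$. For a set $J$ of $k$ rows, let $\Pi$ be the projection onto their span, and put
$$s_\mu=|(I-\Pi)x_\mu|,\qquad R_\mu=(I-\Pi)x_\mu/s_\mu,\qquad z_\mu=\Delta_\mu/s_\mu .$$
If $s_\mu=0$, put $R_\mu=0$. We write $R_A$ for the matrix with rows $R_\mu$, $\mu\in A$. A row is *good* if $s_\mu>0$ and $\langle\min(|z_\mu|,1)\rangle\ge2c_0$, where $c_0$ is the constant in the next lemma.

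**Lemma 2.** *There is an absolute $c_0\in(0,1)$ such that, for uniformly random $J$, the expected number of rows that are not good is $o(N)$. The bound depends only on $N$, $k$ and $\delta_N$.*

*Proof.* The rows with $s_\mu=0$ lie in a subspace of dimension at most $k$. By (F2) they have at most $(eN/k)^k$ labelings, so there are at most $N\delta_N+k\log_2(eN/k)=o(N)$ of them.

Fix $\gamma\le1/4$ so small that the binary entropy of $2\gamma$ is at most $1/16$, and that Lemma 1(a) gives the bound $2^{-d/2}$ for $u=4\gamma^2$. Put $c_0=\gamma^2/2$.

Let $H$ be any set of $k+1$ rows. For $\mu\in H$, define $s_\mu$ and $z_\mu$ using $J=H\setminus\{\mu\}$. Call $\mu$ *quiet* if $s_\mu>0$ and $|z_\mu|>\gamma$ holds on less than a fraction $\gamma$ of $W$. A row with $s_\mu>0$ that is not quiet is good.

Suppose there are $m\ge1$ quiet rows. By Markov's inequality, at least half of $W$ has $|z_\mu|>\gamma$ on at most $2\gamma m$ of them. There are at most $2^{m/16}$ such exceptional sets. Hence some set $H'$ of $m'\ge m/2$ quiet rows satisfies $\max_{H'}|z_\mu|\le\gamma$ for at least $2^{N-N\delta_N-1-m/16}$ weight vectors.

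Let $Z$ have rows $x_\mu/s_\mu$, $\mu\in H'$. Each row is at distance at least $1$ from the span of the others. The diagonal entries of $(ZZ^{\rm T})^{-1}$ are the inverse squares of these distances (see [15]), so its trace is at most $m'$. Thus $d\ge m'/2$ eigenvalues of $Z^{\rm T}Z$ are at least $1/2$. For the corresponding spectral projection $P$, all the above weight vectors satisfy
$$|Pw|^2\le2|Zw|^2\le4\gamma^2d .$$
Lemma 1(a) gives $N\delta_N+1+m/16\ge m/8$, so $m\le16(N\delta_N+1)=o(k)$. Averaging over $H$ and $\mu\in H$ finishes the proof. ∎

We call $J$ *admissible* if all but $o(N)$ rows are good. A random $J$ is admissible with probability $1-o(1)$, and from now on $J$ is admissible. The next lemma shows that a low-rank part of $X$ cannot account for the labels.

**Lemma 3.** *Fix $\varepsilon>0$ and $M\ge M_0:=160/c_0^2$. There is $\zeta=\zeta(\varepsilon,M)>0$ with the following property. Let $A$ be a set of at least $\varepsilon N$ good rows, and let $Q$ be an orthogonal projection of corank at most $\zeta N$ with $\|R_AQ\|=O(1)$. Then*
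$$\sum_{\mu\in A}\min(|z_\mu|,M)\le2|A|\quad\text{for most }w\in W,\tag{1}$$
$$\Big\langle\sum_{\mu\in A}y_\mu(R_AQw)_\mu\Big\rangle\ge c_0|A|\quad\text{for large }N.\tag{2}$$

*Proof.* On $A$ write $z=v+\theta$ with $v=R_AQw$. The vector $\theta$ lies in a fixed subspace of dimension at most $k+\zeta N$. Let $g$ be the truncation to $[-M,M]$, and put $\iota=c_0/4$.

Cut the subspace by the hyperplanes $\theta_\mu=t$, where $t$ runs over a grid of mesh at most $\iota$ from $-M$ to $M$. By (F2) there are at most $\exp(\iota^2\varepsilon N/4M^2)$ cells if $\zeta$ is small. Apply Hoeffding's inequality at one point of each cell. Outside an exponentially small set of labelings, $|\sum_Ay_\mu g(\theta_\mu)|\le2\iota|A|$ then holds on the whole subspace. It therefore holds for most $w\in W$. By (F1), most $w$ also have $|v|^2\le2|A|$.

Since $y_\mu g(z_\mu)=\min(|z_\mu|,M)$ and $|g(z_\mu)-g(\theta_\mu)|\le|v_\mu|$, the sum in (1) is at most $(\sqrt2+2\iota)|A|\le2|A|$.

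It follows that at most $5|A|/M$ rows have $|z_\mu|>M/2$ or $|v_\mu|>M/2$. On these rows, $g(z_\mu)-g(\theta_\mu)$ differs from $v_\mu$ by at most $|v_\mu|$. On the others it equals $v_\mu$. By Cauchy–Schwarz,
$$\sum_Ay_\mu v_\mu\ge\sum_A\min(|z_\mu|,1)-\big(2\iota+\sqrt{10/M}\big)|A| .$$
Averaging gives (2), because the rows are good and the left side is always $O(N)$. ∎

Let $Q_K$ be the spectral projection of $R_A^{\rm T}R_A$ for $[0,K^2]$. Its corank is at most $N/K^2$, so it is a permitted choice of $Q$ for large fixed $K$. In particular, (1) holds for every such $A$ and every fixed $M$.

### 3.3. Localization

**Theorem 4.** *Let $X$ be efficient and $J$ admissible. Let $A$ be a set of at least $\varepsilon N$ rows, with $\varepsilon>0$ fixed, and let $B$ be a set of $o(N)$ columns. Then*
$$\liminf_{N\to\infty}\ \max_{\mu\in A,\ i\notin B}|R_{\mu i}|>0 .$$

The proof compares two evaluations of a Hebbian field $h_i$. For uniform labels its characteristic function is positive. If all entries are small, however, flipping $w_i$ shifts $h_i$ by a nearly deterministic amount $2a_i$, the Onsager reaction of the TAP approach used in [11]. This forces the characteristic function to vanish at $\pi/2a_i$.

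*Proof.* Suppose that the maximum tends to $0$ along a subsequence. After halving $\varepsilon$, we may assume that all rows of $A$ are good. Put $Y^K=R_AQ_K$ for integers $K\ge1$. The row norms and column norms of $Y^K$ are nondecreasing in $K$.

Along a further subsequence, $\|Y^K\|_F^2/N\to m_K$ for every $K$. Put $e_K=\sup_Lm_L-m_K$. Then $e_K\to0$, and for fixed $K'>K$,
$$\|Y^{K'}-Y^K\|_F^2\le(e_K+o(1))N .$$

*Step 1: three properties of $Y^K$.*

(i) *The entries of $Y^K$ can be divided between two matrices, $Y^K=Y^\circ+Y'$, with $\max|Y^\circ_{\mu i}|\to0$ and $\|Y'\|_F^2\le(4e_K+o(1))N$.*

Fix $\tau>0$ and $K'>K$. We have $|Y^{K'}_{\mu i}|\le|R_{\mu i}|+(I-Q_{K'})_{ii}^{1/2}$. This is at most $\tau/2$ outside a set of $16N/(\tau K')^2+o(N)$ columns. Each excluded column of $Y^K$ has squared norm at most $K^2$. In the other columns, an entry of $Y^K$ of modulus above $\tau$ has modulus at most $2|Y^{K'}_{\mu i}-Y^K_{\mu i}|$. Let $K'\to\infty$, and then let $\tau\to0$ slowly with $N$.

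(ii) *Any $\kappa N$ columns of $Y^K$ have total squared norm at most $(\varphi(\kappa)+o(1))N$, where $\varphi(\kappa)=\inf_L(L^2\kappa+e_L)$.*

This follows by comparing their norms with those in $Y^L$. The function $\varphi$ does not depend on $K$ and tends to $0$ with $\kappa$.

(iii) *For some $K_1$, there is $A'\subseteq A$ with $|A'|\ge|A|/2$ on which the rows of $Y^{K_1}$ have norm at least $c_0/2$.*

Take $K_1^{-2}\le\zeta(\varepsilon/2,M_0)$. If the set $A''$ of shorter rows had size at least $|A|/2$, then (2), Cauchy–Schwarz and (F1) would give $c_0|A''|\le c_0|A''|/2+o(N)$.

We now keep only the rows in $A'$. We shall choose $K_0\ge K_1$, then $\eta\in(0,1)$, and then $K\ge K_0$. Put $T=Y^{K_0}$ and $Y=Y^K=Y^\circ+Y'$. Call a quantity *negligible* if it is at most $(\epsilon_K+o(1))N$, where $\epsilon_K\to0$ as $K\to\infty$ with $K_0$ and $\eta$ fixed.

For $w$ uniform on the cube, the Berry–Esseen theorem places $(Yw)_\mu$ within Kolmogorov distance $r_\mu\le C|Y'_\mu|+o(1)$ of the centered Gaussian of variance $|Y_\mu|^2$. By (i), $\sum_\mu r_\mu$ is negligible.

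*Step 2: fixing the low-rank part.* Let $K'\to\infty$ slowly, put $E=Y^{K'}-Y$, and write $z=Yw+Ew+\theta$. Then $\theta$ lies in a fixed subspace of dimension $o(N)$. By (F1) and (1), most $w\in W$ satisfy
$$|Ew|^2\le(e_K+o(1))N,\qquad|(Y+E)w|^2\le2|A'|,\qquad\sum_{A'}\min(|z_\mu|,16)\le2|A'| .$$
For these $w$, at least three quarters of the rows have $|\theta_\mu|\le20$.

Let $M\to\infty$ slowly. By (F2) and the pigeonhole principle, these $w$ contain a set $W'$ of size $2^{N-o(N)}$ on which the truncation of $\theta$ to $[-M,M]$ is within $o(1)$, in every coordinate, of one vector $\theta^*$.

Let $f$ be smooth and nondecreasing, with $f(t)=\operatorname{sign}t$ for $|t|\ge\eta$. On the whole cube define
$$u=Yw+\theta^*,\qquad F(w)=(f(u_\mu))_{\mu\in A'} .$$
For $w\in W'$ we have $y_\mu=F_\mu$ unless $|u_\mu|\le\eta$, or $|(Ew)_\mu|>\eta/2$, or $|(Yw)_\mu|>M/2$. The last two conditions affect a negligible number of rows. For the first, bound the indicator by a Lipschitz function supported in $[-2\eta,2\eta]$ and use Berry–Esseen and (F1). For large $K$ we obtain
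$$|y_{A'}(w)-F(w)|^2\le C\eta N\quad\text{for most }w\in W'.\tag{3}$$

*Step 3: the test statistic.* With $G$ a standard Gaussian, put
$$\chi_\mu=\mathbb E f'(|Y_\mu|G+\theta^*_\mu),\qquad a_i=\sum_\mu\chi_\mu T_{\mu i}Y_{\mu i}.$$
Since $\int f'=2$ and $c_0/2\le|Y_\mu|\le1$, we have $0\le\chi_\mu\le C$. Moreover $\chi_\mu$ exceeds a positive absolute constant when $|\theta_\mu^*|\le21$. Hence, for an absolute $c_1>0$,
$$\sum_ia_i=\sum_\mu\chi_\mu|T_\mu|^2\ge2c_1\varepsilon N .$$
Also, $|a_i|$ is at most $C$ times the squared norm of column $i$ of $R_AQ_K$. Choose $\kappa$ with $C\varphi(\kappa)<c_1\varepsilon$. By (ii), at least $\kappa N$ columns have $a_i\ge c_1\varepsilon$. Put $t_*=\pi/(2c_1\varepsilon)$. Neither $\kappa$ nor $t_*$ depends on $K_0$, $\eta$ or $K$.

Choose $K_0$ with $4e_{K_0}t_*^2<\kappa/3$. By (i), at most $\kappa N/3$ columns of $T$ have an entry of modulus above $1/t_*$. At most $\kappa N/3$ have squared norm above $3/\kappa$. Removing both kinds leaves a set $\mathcal I$ of at least $\kappa N/3$ columns with $a_i\ge c_1\varepsilon$. Define
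$$\Psi(y)=\sum_{i\in\mathcal I}\cos\big(t_i(T^{\rm T}y)_i\big),\qquad t_i=\frac{\pi}{2a_i}\le t_* .$$
This function is $t_*K_0\sqrt N$-Lipschitz on $\mathbb R^{A'}$. Since $\cos x\ge e^{-x^2}$ for $|x|\le1$, its mean over uniform labels is
$$\sum_{i\in\mathcal I}\prod_\mu\cos(t_iT_{\mu i})\ge\beta N,\qquad\beta=\frac\kappa3e^{-3t_*^2/\kappa}.$$
By (F1),
$$\Psi(y_{A'}(w))\ge(\beta-o(1))N\quad\text{for most }w\in W'.\tag{4}$$

*Step 4: flipping one weight.* Let $w$ be uniform on the cube and put $h=T^{\rm T}F(w)$. Let $D_i$ be the change of $h_i$ when $w_i$ goes from $-1$ to $+1$. Averaging over $w_i$ and using $2a_it_i=\pi$ gives
$$\mathbb E\cos(t_ih_i)\le\tfrac12t_*\,\mathbb E|D_i-2a_i| .$$
By Taylor's formula,
$$D_i-2a_i=2S_i+O_\eta\Big(\sum_\mu|T_{\mu i}|\big(|Y'_{\mu i}|+|Y^\circ_{\mu i}|^2\big)\Big),\qquad S_i=\sum_\mu T_{\mu i}Y^\circ_{\mu i}\big(f'(u_\mu)-\chi_\mu\big).$$
The sum of the error terms over $i$ is negligible by (i) and Cauchy–Schwarz. The sum $\sum_i|\mathbb ES_i|$ is $O_\eta(\sum_\mu r_\mu)$, which is also negligible.

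It remains to bound the fluctuation of $S_i$. Put $q_\mu=T_{\mu i}Y^\circ_{\mu i}$, so that $|q|=o(1)$ uniformly in $i$. Flipping $w_j$ changes $S_i$ by at most
$$2\Big|\sum_\mu Y_{\mu j}q_\mu f''(u_\mu)\Big|+O_\eta\Big(\sum_\mu Y_{\mu j}^2|q_\mu|\Big).$$
The matrix $(Y_{\mu j}^2)$ has row sums at most $1$ and column sums at most $K^2$. Its norm is therefore at most $K$, as is that of $Y$. The Efron–Stein inequality gives $\operatorname{Var}S_i=O_\eta(K^2|q|^2)=o(1)$.

Thus $\mathbb E\Psi(F(w))$ is bounded above by a negligible quantity. By (F1), so is $\Psi(F(w))$ for most $w\in W'$. With (3), this gives
$$\Psi(y_{A'}(w))\le Ct_*K_0\sqrt\eta\,N+\text{negligible}.$$
Taking $\eta$ small and then $K$ large contradicts (4). ∎

### 3.4. Collapse of the fields

**Corollary 5.** *Let $X$ be efficient, with unit rows and $\max X_{\mu i}^2\le\delta_N$. For any $\omega\to\infty$, most $w\in W$ satisfy $|\Delta_\mu|\le\omega\sqrt{\delta_N}$ on all but $o(N)$ rows.*

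*Proof.* We may assume $\omega\delta_N\to0$. Take $k=\lceil\omega^{1/4}N\delta_N\rceil$ and $B=\{i:\Pi_{ii}>\omega^{1/2}\delta_N\}$. Since $\operatorname{tr}\Pi\le k$, we have $|B|=o(N)$. For $i\notin B$,
$$s_\mu|R_{\mu i}|\le|X_{\mu i}|+\Pi_{ii}^{1/2}\le2\omega^{1/4}\sqrt{\delta_N}.$$
By Theorem 4, only $o(N)$ rows can have $s_\mu>\sqrt{\omega\delta_N}$. Since (1) holds for every fixed $M$, most $w$ have $|z_\mu|\le\sqrt\omega$ on all but $o(N)$ rows. Finally, $\Delta_\mu=s_\mu z_\mu$. ∎

## 4. Examples

### 4.1. Independent or rotationally invariant patterns

We prove Theorem 3. If it fails, then after discarding patterns we obtain a sequence with $p\le N$, $p/N\to1$ and storage probability above $N^{-1/4}$. With probability at least $N^{-1/4}/2$ we then have
$$\delta(X)\le\delta_N:=1-p/N+(1+\log_2N)/N .$$
Choose $J$ uniformly and independently of $X$. By Lemma 2, with probability at least $N^{-1/4}/4$ this bound holds and $J$ is admissible. We may therefore select such realizations while avoiding any event of probability $O(N^{-1/2})$.

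In the rotationally invariant case, each nonzero $R_\mu$ is uniform on the sphere. Hence $\max|R_{\mu i}|\le N^{-1/4}$ except with probability $2N^2e^{-\sqrt N/2}$. This contradicts Theorem 4.

In the IID case, condition on $J$ and its patterns. Split the other rows into two halves of size $n=\lfloor(p-k)/2\rfloor$. Put $\zeta=\zeta(1/2,M_0)$, and let $Q$ be the spectral projection of $\mathbb E[R_\mu R_\mu^{\rm T}]$ for $[0,1/(\zeta N)]$. Its corank is at most $\zeta N$. The vectors $\phi_\mu=QR_\mu$ are IID, with
$$|\phi_\mu|\le1,\qquad\mathbb E(\phi_\mu\cdot v)^2\le C|v|^2/N .$$

*Trimming.* For either half, let $Z=\sup_{|v|\le1}\sum_\mu|\phi_\mu\cdot v|$. Symmetrization and contraction give $\mathbb EZ\le C\sqrt N$. Deleting row $\mu$ lowers $Z$ by at most $|\phi_\mu\cdot v_*|\le1$, where $v_*$ is a maximizer. The Efron–Stein inequality then gives $\operatorname{Var}Z\le\mathbb EZ$ [16]. So $Z\le C\sqrt N$ except with probability $O(N^{-1/2})$.

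The Grothendieck–Pietsch factorization, used in the same way in [17], gives probability weights $\nu_\mu$ such that
$$\Big|\sum_\mu a_\mu\phi_\mu\Big|^2\le\frac\pi2Z^2\sum_\mu\nu_\mu a_\mu^2\quad\text{for all }a .$$
Fix a small $\eta>0$ and delete the at most $\eta N$ rows with $\nu_\mu>1/(\eta N)$. The remaining set $A_j$ depends only on half $j$, and $\|R_{A_j}Q\|^2\le C/\eta$.

*A fixed weight vector.* Fix $w$ and put
$$y_\mu=\operatorname{sign}(x_\mu\cdot w),\qquad m=\mathbb E[y_\mu\phi_\mu],\qquad h_j=\sum_{\mu\in A_j}y_\mu\phi_\mu ,$$
with $\operatorname{sign}0=0$. Let $v$ be independent of half $j$. On the event that $Z\le C\sqrt N$, and except with exponentially small probability,
$$|h_j\cdot v-n\,m\cdot v|\le C\sqrt{\eta N}\,|v| .\tag{5}$$

To prove this, scale to $|v|=\sqrt N$. Put $\xi_\mu=y_\mu\phi_\mu\cdot v$, so that $\mathbb E\xi_\mu^2\le C$, and let $g$ be the truncation at $\pm\eta^{-2}$. By Hoeffding's inequality, the sums over the whole half satisfy
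$$\Big|\sum g(\xi_\mu)-n\,\mathbb Eg(\xi_\mu)\Big|\le\eta N,\qquad\sum g(\xi_\mu)^2\le CN .$$
The deleted rows thus contribute at most $C\sqrt\eta\,N$ to $\sum g(\xi_\mu)$. Truncation changes the mean by at most $C\eta^2$, and it changes the sum over $A_j$ by at most $\eta^2\sum_{A_j}\xi_\mu^2\le C\eta N$. This proves (5).

By Markov's inequality, we can select the realizations so that, for all but an exponentially small fraction of the cube, (5) holds for
$$(j,v)=(1,w),\ (2,w),\ (1,m),\ (2,h_1).$$
These four bounds then hold for most $w\in W$.

*The contradiction.* Apply (2) to the good rows of $A_1\cup A_2$. The other rows of $A_1\cup A_2$ contribute $o(N)$, and $(h_1+h_2)\cdot w=O_\eta(N)$. Hence a non-vanishing fraction of $W$ satisfies $(h_1+h_2)\cdot w\ge c_0N/2$. Applying (F1) to the labels shows that most $w\in W$ have $|h_1|\le\sqrt N$ and $h_1\cdot h_2=o(N)$.

Take a $w$ with all these properties. For a sufficiently small absolute $\eta$, (5) gives successively
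$$|m|\ge\frac{c_0}{3\sqrt N},\qquad h_1\cdot m\ge\frac{N|m|^2}3,\qquad h_1\cdot h_2\ge\frac{c_0^2N}{60}.$$
This contradicts $h_1\cdot h_2=o(N)$. ∎

### 4.2. Dense patterns vs. the largest eigenvalue

The $o(N)$ exceptional rows in Corollary 5 depend on $w$, and a union bound over them could cost more than $N/b$ bits. We avoid this by sampling rows first.

**Lemma 6.** *In the setting of Corollary 5, suppose that $\lambda_{\max}(X^{\rm T}X)\le b$, where $b$ may depend on $N$ and $N/b\to\infty$. Fix $\varepsilon\in(0,1)$ and $K$ with $1\le K\le b$. Let $t/\sqrt{\delta_N}\to\infty$. Then there is an orthogonal projection $P$ of rank*
$$d\ge(1-o(1))\frac{(1-\varepsilon)^2K}{(1+\varepsilon)(1+K)}\,\frac Nb\tag{6}$$
*such that, for uniform $w$ and a constant $C'=C'(K,\varepsilon)$,*
$$\Pr(|Pw|^2\le C't^2d)\ge2^{-N\delta(X)-o(N/b)} .\tag{7}$$
*If $X$ is binary, then also $P_{ii}\le C'/b$ for all $i$.*

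*Proof.* Include each row in a set $H$ independently with probability $K/b$. Put $m=Kp/b$, and let $G_H$ be the Gram matrix of the chosen rows. Since $\operatorname{tr}(XX^{\rm T})^2\le bp$, we have $\mathbb E\operatorname{tr}G_H^2\le(1+K)m$. Thus
$$\operatorname{tr}G_H^2\le(1+\varepsilon)(1+K)m$$
with probability at least $\varepsilon/(1+\varepsilon)$. With probability tending to $1$, we have $|H|\sim m$, and at least half of $W$ has $|\Delta_\mu|>t$ on only $o(m)$ rows of $H$. Fix an $H$ with these three properties.

There are $2^{o(m)}$ possible exceptional sets. Hence some $H'\subseteq H$ of size $m'\sim m$ satisfies $\max_{H'}|\Delta_\mu|\le t$ for at least $2^{-o(m)}|W|$ weight vectors.

Let $P$ be the spectral projection of $X_{H'}^{\rm T}X_{H'}$ for $[\varepsilon,\infty)$. These eigenvalues sum to at least $(1-\varepsilon)m'$, so Cauchy–Schwarz gives (6). The inequality $\varepsilon P\preceq X_{H'}^{\rm T}X_{H'}$ gives $|Pw|^2\le t^2m'/\varepsilon$ for the above weight vectors, which proves (7). For binary $X$ it also gives $P_{ii}\le m'/(\varepsilon N)$. ∎

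*Proof of Theorem 1.* Consider any $b_n\ge1$ with $\delta(b_n)\to0$. From a nearly optimal sequence for $b_n$, take one matrix with $N\ge n^2b_n$ so large that
$$\lambda_{\max}\le b:=(1+1/n)b_n,\qquad\delta(X)\le\delta_N:=\delta(b_n)+\frac1{nb_n},\qquad\max X_{\mu i}^2\le\delta_N .$$
Lemma 6 applies to these matrices with $t=\delta_N^{1/4}$. Comparing (7) with Lemma 1(a) gives $N\delta(X)\ge(1-o(1))d$.

With $K=1$ and $\varepsilon=1/2$, this excludes $b_n\delta(b_n)\to0$. Hence $\inf_{b\ge1}b\,\delta(b)>0$. If $b_n\to\infty$, we may take $K$ arbitrarily large and $\varepsilon$ arbitrarily small. Hence $\liminf_{b\to\infty}b\,\delta(b)\ge1$.

For the matching construction, let $p$ be a power of two, $k=\lceil p/b\rceil$ and $N=p+k$. Let $Z$ consist of $k$ columns of a Hadamard matrix of order $p$, divided by $\sqrt{2k}$. The $p\times N$ matrix $X_0=(Z,\ 0,\ -Z)$ has unit rows, vanishing entries and $\lambda_{\max}=p/k\le b$.

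Take $X_0+N^{-1}(I_p,\ 0)$ and normalize its rows. The resulting sequence is dense and $b$-bounded. For any labels $y$, the vector $w=(y_1,\dots,y_p,y_1,\dots,y_k)$ satisfies $X_0w=0$ and so realizes $y$. Therefore
$$\alpha(b)\ge\frac b{b+1},\tag{8}$$
which completes the proof. ∎

The bound (8) exceeds $0.940$ for $b\ge16$. The limiting spectrum of this example has mass $1/(b+1)$ at $b$ and the rest at zero. When the zero eigenvalues are exact, the rank formula of [11] allows a capacity of only $2/(b+1)$, even for real weights. Here the labels are carried by singular values that vanish in the limit.

### 4.3. Binary patterns

*Proof of Theorem 2.* For the lower bound on $\delta_\pm$, it suffices to consider $b_n\to\infty$ with $\delta_\pm(b_n)\le\log_2b_n/b_n$. Select matrices as in Section 4.2, and use Lemma 6 with $t=(\ln b)/\sqrt b$. Lemma 1(b) applies with $u=C't^2$ and gives
$$N\delta(X)\ge(1-o(1))\,\frac d2\log_2b .$$
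Letting $K\to\infty$ and $\varepsilon\to0$ in (6) yields $\delta_\pm(b)\ge(1-o(1))\log_2b/(2b)$.

The construction combines two devices that appear in [12]: patterns with one reversed entry, and balanced weights. Fix an even $n$ and put $p=N=nk$. Divide $\{1,\dots,p\}$ into $k$ blocks of size $n$, and let $j(i)$ be the block containing $i$. Let $\sigma$ be a $p\times k$ matrix of independent uniform signs. Put $\sqrt NX_{\mu i}=\sigma_{\mu,j(i)}$, except that the sign is reversed when $i=\mu$. Then
$$\sqrt N\Delta_\mu=\sum_j\sigma_{\mu j}S_j-2\sigma_{\mu,j(\mu)}w_\mu,\qquad S_j=\sum_{i:\,j(i)=j}w_i .\tag{9}$$
Weight vectors with all $S_j=0$ produce distinct labelings. There are $\binom n{n/2}^k\ge(2^n/\sqrt{2n})^k$ of them, so $\delta(X)\le\log_2(2n)/(2n)$.

With probability tending to $1$, $\|\sigma\|=(1+o(1))(\sqrt p+\sqrt k)$ [18]. Hence $\|X\|\le\sqrt n+1+o(1)$. Taking the largest even $n$ with $(\sqrt n+1)^2\le b$ proves the matching upper bound on $\delta_\pm(b)$.

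Uniform labels do not give balanced blocks. Appendix B adds weights that cancel the block sums and proves the stated bound on $\alpha_\pm(b)$. ∎

## 5. Summary

Dense patterns with a bounded spectrum can exceed the capacity $0.940$ predicted in [11], but they cannot reach $1$. The least loss is $(1+o(1))/b$ for a large top eigenvalue $b$. For binary patterns, the least deficit in the number of labelings is $(1+o(1))\log_2b/(2b)$. IID patterns and right-rotationally invariant ensembles lose an absolute constant, whatever their spectrum.

Two questions remain open. Our constants $c$ are very small, so we do not decide whether $0.940$ is optimal among dense patterns with $b=1$. For binary patterns with uniform labels, we locate $1-\alpha_\pm(b)$ only between the orders $(\log b)/b$ and $b^{-1/5}$.

## Appendix A. Proof of Lemma 1

For $\Sigma\succ0$ put $G_\Sigma(z)=\exp(-z^{\rm T}\Sigma^{-1}z/2)$. Let $M>1$, let $v$ be a vector, and put $s=v^{\rm T}\Sigma^{-1}v$. The Sherman–Morrison formula gives
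$$\tfrac12\big[G_\Sigma(z+v)+G_\Sigma(z-v)\big]\le\kappa(s)\,G_{\Sigma+Mvv^{\rm T}}(z),\qquad\kappa(s)=e^{-s/2}\sup_t\ e^{-t^2/(2(s+1/M))}\cosh t .$$
Fix $\varepsilon\in(0,1)$. Apply this inequality successively to $v_i=Pe_i$, starting from $\Sigma=(u/\varepsilon)I$. Since $\sum_iv_iv_i^{\rm T}=P$, the determinant lemma shows that the successive values $s_i$ satisfy
$$s_i\le\varepsilon P_{ii}/u,\qquad\sum_i\ln(1+Ms_i)=dL,\qquad L=\ln(1+M\varepsilon/u).$$
Markov's inequality gives
$$\Pr(|Pw|^2\le ud)\le e^{\varepsilon d/2}\prod_i\kappa(s_i).\tag{10}$$

For (b), take $M=1/(1-\varepsilon)$. Then $s_i+1/M\le1$, so $\kappa(s_i)=e^{-s_i/2}$. Also $\sum_is_i\ge(1-\varepsilon)dL$. Insert this in (10), and let $u\to0$ and then $\varepsilon\to0$.

For (a), take $M=1/\varepsilon$. Write $\ln\cosh t=\max_{|m|\le1}(tm-\Lambda(m))$, where $\Lambda$ is continuous, $\Lambda(m)\ge m^2/2$ and $\Lambda(\pm1)=\ln2$. Then
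$$-\ln\kappa(s)=\min_{|m|\le1}\Big[\Lambda(m)-\frac{\varepsilon m^2}2+\frac{s(1-m^2)}2\Big]\ge(1-\varepsilon)\psi(s),$$
where $\psi(s)=\min_{|m|\le1}[\Lambda(m)+s(1-m^2)/2]$. We have $\psi(s)\ge\min(s,1)/2$, and $\psi(s)\to\ln2$ as $s\to\infty$.

Choose $s_0\ge1$ with $\psi\ge(1-\varepsilon)\ln2$ on $[s_0,\infty)$. For small $u$,
$$\psi(s)\ge(1-\varepsilon)\ln2\cdot\frac{\ln(1+Ms)}L\qquad(0\le s\le\varepsilon/u).$$
For $s\ge s_0$ this holds because $\ln(1+Ms)\le L$. For $s\le s_0$ it holds because $\psi(s)\ge s/(2s_0)$ and $L\to\infty$. Summing over $i$ bounds (10) by $\exp(\varepsilon d/2-(1-\varepsilon)^2d\ln2)$, which proves (a). ∎

## Appendix B. Binary patterns that store uniform labels

Let $V_1$ be the $3\times4$ matrix whose columns are the sign vectors with coordinate product $+1$. The columns sum to zero, and distinct columns have inner product $-1$. Every $\sigma\in\{\pm1\}^3$ is a column up to sign, so
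$$V_1\operatorname{sign}(V_1^{\rm T}\sigma)=2\sigma .$$
Fix a large $r$. Apply the map $\sigma\mapsto\operatorname{sign}(V_1^{\rm T}\sigma)$ along each axis of an $r$-dimensional array in turn. This gives an odd map $a:\{\pm1\}^{3^r}\to\{\pm1\}^{4^r}$ satisfying
$$Va(\sigma)=2^r\sigma,\qquad V=V_1^{\otimes r}.\tag{11}$$

Put $D=3^r$, $n=2D$, $\ell=2^{r+1}$ and $q=2\lceil(3/2)^r\rceil$. For every $g\ge3$ there is a $D$-regular graph of girth at least $g$ on at most $D^g$ vertices [19]. Take its bipartite double cover and let $g\to\infty$. Identify its $k$ edges with the blocks of Section 4.3, so that $p=nk$.

The sign matrix $\sqrt NX$ has the following columns:

- the $p$ columns of Section 4.3;
- for each edge $j$, $\ell$ copies of column $j$ of $\sigma$;
- for each vertex, $q$ copies of each of the $4^r$ columns obtained by applying $a$, row by row, to the columns of $\sigma$ indexed by the incident edges.

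Then $N-p\le10\cdot2^rk$, so $1-p/N\le5(2/3)^r$.

*Storing the labels.* Given uniform labels, set $w_\mu=-\sigma_{\mu,j(\mu)}y_\mu$ for $\mu\le p$. By (9), it suffices to cancel every term $\sigma_{\mu j}S_j$ with the additional weights. Each $S_j$ is even, so the copies belonging to edge $j$ can cancel it whenever $|S_j|\le\ell$.

Call the other edges *overflowing*. Edges overflow independently, each with probability at most $2e^{-(4/3)^r}\le D^{-3}$. The expected number of overflowing paths with $g-1$ edges is at most $2D^{2-g}\to0$. With probability tending to $1$, the overflowing edges therefore form a forest, and we can assign each of them to a different endpoint.

At the vertex assigned to edge $j$, choose an even integer $t$ with $|t|\le q$ and $|S_j+2^rt|\le2^r$. Let the weights on the copies of its $m$th column sum to $tV_{jm}$. By (11), they contribute $2^rt\,\sigma_{\mu j}$. The copies belonging to edge $j$ cancel the remainder. At every unassigned vertex, let each group of copies sum to zero. Then $\sqrt N\Delta_\mu=2y_\mu$ for all $\mu$.

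*The largest eigenvalue.* The reversed diagonal changes $\|X\|$ by at most $2/\sqrt N$. Without it, the columns split into $n+\ell+2q4^r\le12\cdot6^r$ families. A family has either one column for each edge, or one column for each vertex on one side of the graph.

Since $a$ is odd and vertices on one side share no edges, each family is a matrix of independent uniform signs with $p$ rows and at most $p$ columns. With probability tending to $1$, all of them have norm at most $3\sqrt p$ [18]. Fixing such a $\sigma$ gives $\lambda_{\max}\le108\cdot6^r+o(1)$.

Take the largest $r$ with $108\cdot6^r\le b$. Since $(3/2)^5>6$, we obtain $1-\alpha_\pm(b)=O(b^{-1/5})$. ∎
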